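# The Price of Mini-Batch Normalization: Four Times the Norm and No Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergen and Pilanci solved the regularized training problem for ReLU networks with batch normalization in closed form and derived Neural Collapse from the solution. Their normalization statistics come from the whole dataset. We determine what remains of this result when the network must fit the labels on every mini-batch, and no batch is larger than a class. For networks with at least three layers and even batch size $b\ge4$, the minimum norm problem equals an explicit convex program in which a cube replaces the Euclidean ball of the full-batch theory. For $K\ge5$ one-hot encoded classes, we solve this program exactly. The minimum norm exceeds its full-batch value by a factor that is independent of $b$ and tends to $4$ as $K$ grows. Two-layer networks achieve the same value up to a factor $1+O(b^{-1/3})$. We also characterize the optimal networks. On single-class batches, their class means still form a simplex equiangular tight frame, but their within-class variance is at least twice their between-class variance.

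## 1. Introduction

Batch normalization (BN) [8] is a standard component of deep classifiers. Such classifiers often exhibit Neural Collapse [12]: the last hidden features of each class concentrate at their mean, and the centered means form a simplex equiangular tight frame (ETF). Ergen and Pilanci [2, Theorem 4.4 and Corollary 4.3] connected the two using convex duality. For overparameterized networks with BN and one-hot labels, they found an optimal solution with one neuron per class and exactly collapsed features. They also argued that their dimension requirement $n\le d$ is met implicitly in practice, because training uses small batches [2, Remark 4.1]. However, the same weights must serve all batches, and BN changes with the batch. It is therefore natural to ask how much of the closed form extends to mini-batches.

Later work gave convex programs for BN networks in the full-batch setting [3] and proved approximate collapse at near-optimal loss [11]. For mini-batches, [9] approximated the noise in the statistics by a penalty of order $1/b$, and [15] showed that shuffling distorts the objective of linear BN networks. Experiments show that BN suffers when batches have skewed labels [5, 7]. In the unconstrained features model [10] without BN, depth can destroy the geometry of the class means, but within-class collapse in the last layer remains optimal [14]. To our knowledge, neither the optimal value nor the optimal features were known for ReLU networks that must work on batches of arbitrary composition.

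### 1.1 Our contributions

- We prove a lower bound on the norm of any network that fits its targets on every batch. It holds for every width and every architecture below the last hidden layer (Theorem 2.1).
- We construct deep networks that attain this bound, and we evaluate it in closed form for one-hot labels (Theorems 3.1 and 3.2). We also obtain the exact worst-case value of regularized training for every nonnegative convex loss (Theorem 3.3).
- We construct two-layer networks that interpolate exactly on every batch and attain the bound asymptotically (Theorem 4.1).
- We prove that interpolation is compatible with collapsed features if and only if batches are larger than classes (Corollary 5.1). At the optimum, the ETF survives and collapse fails (Theorem 5.1). For two-layer networks, the failure persists when statistics are computed on the whole dataset (Theorem 5.2).

| | Batches | Depth | Minimum norm | Class means | Within/between variance |
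|---|---|---|---|---|---|
| [2, 3] | whole dataset | $L\ge2$ | $\sqrt K$ | ETF | $0$ |
| Theorems 3.1, 3.2, 5.1 | all of even size $b$ | $L\ge3$ | $c_K\sqrt K$, $c_K\to4$ | ETF | $K/\lfloor K/2\rfloor$ |

*Table 1. Optimal networks for $K\ge5$ balanced classes. In the second row, $4\le b\le n/K$ and features are measured on single-class batches.*

### 1.2 Overview of our results

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_S$ for the indicator vector of a set $S$, and $\mathbf C=\mathbf I-\mathbf 1\mathbf 1^T/K$ for the centering matrix. The average of a vector $\mathbf z$ over a batch is $\langle\mathbf z\rangle$. Constants in $O(\cdot)$ are absolute.

The data matrix $\mathbf X\in\mathbb R^{n\times d}$ has rank $n$, which is the overparameterization condition of [2] applied to the input. Only our constructions use this assumption. There are $K\ge2$ classes with $n/K$ samples each, and $k(i)$ is the class of sample $i$. A batch is a subset $B\subseteq[n]$ of size $b$. For $\mathbf z\in\mathbb R^B$, let

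$$
\mathrm{BN}_{\gamma,\alpha}(\mathbf z)=\gamma\hat{\mathbf z}+\alpha\mathbf 1,
\qquad
\hat{\mathbf z}=\frac{\mathbf z-\langle\mathbf z\rangle\mathbf 1}{\sqrt{\langle\mathbf z^2\rangle-\langle\mathbf z\rangle^2}}.
$$

We set $\hat{\mathbf z}=\mathbf 0$ for constant $\mathbf z$, which is the limit as the usual stabilizing constant in the denominator tends to zero. We normalize to unit variance, as in [8]. The unit-norm convention of [2] rescales $\gamma$ and $\alpha$.

An $L$-layer network computes $\mathbf A_0=\mathbf X_B$, then $\mathbf A_l=(\mathrm{BN}(\mathbf A_{l-1}\mathbf W_l))_+$ for $l<L$, and outputs $f(B)=\mathbf A_{L-1}\mathbf W_L$. BN acts on each column with its own parameters. Widths are finite and otherwise arbitrary. Neuron $j$ of the last hidden layer has BN parameters $\gamma_j,\alpha_j$ and output weights $\mathbf w_j\in\mathbb R^K$. As in [2, Theorem 4.4], the regularizer, which we call the norm, is

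$$
\mathcal R=\frac12\sum_j\left(\gamma_j^2+\alpha_j^2+\|\mathbf w_j\|^2\right).
$$

Penalizing the remaining parameters does not change the infima below, since they can be scaled toward zero without changing the output.

Given a target matrix $\mathbf G\in\mathbb R^{K\times K}$ with rows $\mathbf g_k$, we study

$$
P_{b,L}(\mathbf G)=\inf\ \mathcal R
\quad\text{s.t.}\quad f(B)_i=\mathbf g_{k(i)}\quad\text{for all }|B|=b,\ i\in B.
\tag{1}
$$

The constraint says exactly that the expected squared loss under random shuffling is zero. One-hot labels correspond to $\mathbf G=\mathbf I$. We use the following standard rescaling, as in [2].

**Lemma 1.1.** *Let $r_j=(\gamma_j^2+\alpha_j^2)^{1/2}$, and call $m_j=r_j\|\mathbf w_j\|$ the mass of neuron $j$. Then $\mathcal R\ge\sum_jm_j$, with equality if and only if $r_j=\|\mathbf w_j\|$ for all $j$. Equality can be achieved without changing the output.*

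In our normalization, the full-batch solution of [2] gives $P_{n,L}(\mathbf I)=\sqrt K$. For mini-batches, the relevant convex set and norm are

$$
\mathcal Q=\operatorname{conv}\left([0,\tfrac12]^K\cup\{\mathbf 1\}\right),
\qquad
\rho(\mathbf G)=\min\Big\{\sum_j\|\mathbf v_j\|:\ \mathbf G=\sum_j\mathbf q_j\mathbf v_j^T,\ \mathbf q_j\in\mathcal Q\Big\}.
\tag{2}
$$

It suffices to use the points $\mathbf 1$ and $\frac12\mathbf 1_S$, $S\subseteq[K]$, so (2) is a finite convex program. Its dual is

$$
\rho(\mathbf G)=\max_{\boldsymbol\Lambda}\ \operatorname{tr}(\boldsymbol\Lambda^T\mathbf G)
\quad\text{s.t.}\quad \max_{\mathbf q\in\mathcal Q}\|\boldsymbol\Lambda^T\mathbf q\|\le1.
\tag{3}
$$

We first show that (3) bounds (1) from below. We then close the gap by construction and read off the optimal features from the active constraints. All proofs are in the Appendix.

## 2. Warmup: Batch averages of one neuron

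After division by $r_j$, the BN output of neuron $j$ has mean $\alpha_j/r_j$ and mean square at most one on every batch. This confines its average activation to a fixed interval. The upper endpoint is Scarf's classical mean-variance bound [13].

**Lemma 2.1.** *If $\langle\mathbf y\rangle=a$ and $\langle\mathbf y^2\rangle\le1$, then*

$$
a_+\ \le\ \langle\mathbf y_+\rangle=\frac{a+\langle|\mathbf y|\rangle}{2}\ \le\ \frac{1+a}{2}.
$$

*The upper bound is attained if and only if every entry of $\mathbf y$ is $\pm1$.*

This interval has length at most $1/2$, which leads to the factor four.

**Theorem 2.1.** *For any network and batches $B_1,\dots,B_K$, the matrix $\mathbf F$ with rows $\langle f(B_k)\rangle$ satisfies $\rho(\mathbf F)\le\sum_jm_j$. In particular, if $b\le n/K$, then*

$$
P_{b,L}(\mathbf G)\ \ge\ \rho(\mathbf G)\ \ge\ \frac{4}{\sqrt K}\,|\operatorname{tr}(\mathbf C\mathbf G)|.
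\tag{4}
$$

**Remark 2.1.** The proof allows the inputs of the last BN layer to depend arbitrarily on the batch. It also allows a positive stabilizing constant. Moreover, the batches need not be pure. If a fraction $\pi$ of $B_k$ belongs to class $k$, then fitting one-hot labels on these $K$ batches requires $\mathcal R\ge4(\pi-1/K)\sqrt K$.

## 3. Deep ReLU networks

Theorem 2.1 uses only $K$ batch averages, whereas (1) constrains every sample in all $\binom nb$ batches. The next result shows that the additional constraints cost nothing.

**Theorem 3.1.** *Let $L\ge3$ and $3\le b\le n/K$. If $b$ is even, then strong duality holds, that is, $P_{b,L}(\mathbf G)=\rho(\mathbf G)$, and the infimum is attained. If $b$ is odd, then $\rho(\mathbf G)\le P_{b,L}(\mathbf G)\le(1-b^{-2})^{-1/2}\rho(\mathbf G)$.*

We now solve the convex program for one-hot labels.

**Theorem 3.2.** *Let $K\ge5$ and $s=\lceil K/2\rceil$. Then $\rho(\mathbf I)=c_K\sqrt K$, where*

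$$
c_K=
\begin{cases}
\dfrac{4K}{K+1}&\text{if }K\text{ is odd},\\[2mm]
\dfrac{4\sqrt{K^2-2K+2}}{K}&\text{if }K\text{ is even}.
\end{cases}
$$

*An optimal decomposition in (2) uses the points $\frac12\mathbf 1_S$ with $|S|=s$, and output weights proportional to $\mathbf 1_S-\frac{s-1}{K-1}\mathbf 1$.*

Thus, increasing the batch size does not bring the optimum closer to that of [2], as long as a batch fits inside a class.

**Remark 3.1.** Once the cube has been identified, evaluating $\rho(\mathbf I)$ is a version of the spring-balance weighing problem. Half-size subsets and the constants $c_K/2$ are known from that problem [1, 4]. We include a direct proof because we need its equality cases and must account for the extra vertex $\mathbf 1$.

### 3.1 Regularized training problem

A *sampler* is a distribution on batches of size $b$ under which each class has expected share $1/K$. For a sampler $\mathcal D$, a parameter $\beta>0$, and nonnegative convex losses $\mathcal L(\cdot,k)$, define

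$$
F(\mathcal D)=\inf\ \mathbb E_{B\sim\mathcal D}\,\frac1b\sum_{i\in B}\mathcal L(f(B)_i,k(i))+\beta\mathcal R.
$$

**Theorem 3.3.** *Let $L\ge3$, and let $b$ be even with $4\le b\le n/K$. Then*

$$
\max_{\mathcal D}F(\mathcal D)=\min_{\mathbf G}\ \frac1K\sum_{k=1}^K\mathcal L(\mathbf g_k,k)+\beta\rho(\mathbf G).
\tag{5}
$$

*Every sampler of single-class batches attains the maximum. Moreover, one network achieves the value (5) under all samplers simultaneously.*

For the loss $\frac12\|\mathbf g-\mathbf e_k\|^2$, the full-batch optimal value in [2] is $\varphi(\beta)=\frac12-\frac12(1-\beta\sqrt K)_+^2$.

**Corollary 3.1.** *For this loss and $K\ge5$, the value (5) lies between $(1-1/K)\varphi(4\beta)$ and $\varphi(4\beta)$.*

Hence the full-batch formula becomes a valid guarantee for every sampler once $\beta$ is multiplied by four, and no smaller constant works for all $K$.

## 4. Two-layer ReLU networks

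The construction behind Theorem 3.1 uses an earlier BN layer to recognize the batch. In a two-layer network, the input to BN depends only on the sample, as in the unconstrained features model. Nevertheless, the same norm is achievable asymptotically.

**Theorem 4.1.** *There is an absolute constant $b_0$ such that, for $b_0\le b\le n/K$ and every $\mathbf G$,*

$$
\rho(\mathbf G)\le P_{b,2}(\mathbf G)\le\left(1+O(b^{-1/3})\right)\rho(\mathbf G).
$$

The main neurons draw their inputs from class-dependent distributions that all have mean zero and variance one. Their batch statistics are therefore nearly independent of the labels. The class is encoded in the shape of the distribution, which ReLU can detect. Additional neurons of small total mass cancel the remaining error exactly.

## 5. Neural Collapse

Throughout this section, $\mathbf G=\mathbf I$. Choose a batch $B_k$ inside each class $k$. Let $\mathbf h_i$ be the last hidden feature vector of $i\in B_k$, let $\bar{\mathbf h}_k$ be its batch average, and let $\bar{\mathbf h}$ be the average of these means. The within-class and between-class variances are

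$$
V_W=\frac1K\sum_k\frac1{|B_k|}\sum_{i\in B_k}\|\mathbf h_i-\bar{\mathbf h}_k\|^2,
\qquad
V_B=\frac1K\sum_k\|\bar{\mathbf h}_k-\bar{\mathbf h}\|^2.
\tag{6}
$$

**Theorem 5.1.** *Let $K\ge5$ and $L\ge3$, and let $b$ be even with $4\le b\le n/K$. In every optimal network, each nonzero neuron $j$ has $\alpha_j=0$ and an associated set $S_j$ of $\lceil K/2\rceil$ classes. On any batch from a single class in $S_j$, it outputs $r_j$ on exactly half of the samples and zero on the others. On any batch from a single class outside $S_j$, it outputs zero. The centered class means form a simplex ETF, and*

$$
\frac{V_W}{V_B}=\frac{K}{\lfloor K/2\rfloor}\ge2.
$$

A network can come closer to collapse only by increasing its norm.

**Proposition 5.1.** *Let $b\le n/K$. Every feasible network with $\mathcal R=\kappa\sqrt K$ satisfies*

$$
\frac{V_W}{V_B}\ge\frac{(1-1/K)^2}{\kappa^2}.
$$

*Conversely, let $K\ge5$, $L\ge3$ and $b\ge3$. For each integer $1\le\ell\le b/2$, there is a feasible network with $\kappa=c_Kb/(2\sqrt{\ell(b-\ell)})$ and $V_W/V_B\le40/\kappa^2$.*

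**Corollary 5.1.** *Let $2\le b\le n$. There is a feasible network that, within every batch, gives the same features to all samples of the same class if and only if $b>n/K$.*

Neural Collapse is usually measured in evaluation mode, which we model by normalizing over the whole training set. Define $V_W^{\rm ev}$ and $V_B^{\rm ev}$ as in (6), using entire classes and the features computed on $B=[n]$.

**Theorem 5.2.** *There are absolute constants $\varepsilon,c,b_1>0$ with the following property. Let $K\ge5$ and $b_1\le b\le n/K$. If a feasible two-layer network satisfies*

$$
\mathcal R\le(1+\varepsilon)\rho(\mathbf I),
\qquad
\frac1n\sum_i\|f([n])_i-\mathbf e_{k(i)}\|^2\le\frac14,
$$

*then $V_W^{\rm ev}\ge c\,V_B^{\rm ev}$.*

**Remark 5.1.** For large $b$, Theorem 4.1 shows that all sufficiently near-optimal two-layer networks satisfy the first condition. Our construction satisfies both, since its mean squared error in evaluation mode is $O(b^{-2/3})$.

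## 6. Concluding remarks

We determined how far the closed-form BN solution of [2] extends to batches of arbitrary composition. The convex description and the ETF survive. The norm grows by a factor tending to four, and within-class collapse is lost.

Our results have three limitations. First, the batches that force the lower bound are exponentially rare under uniform shuffling. The results therefore concern exact interpolation and label-skewed sampling, and do not describe the optimum under uniform shuffling at fixed $\beta$. Second, our exact constructions are very wide, and we make no claim that gradient methods find them. Third, the exact minimum norm for $n/K<b<n$ remains open.

## A. Appendix

For a neuron with $r_j>0$, let $\mathbf y_j$ be its BN output divided by $r_j$, and let $a_j=\alpha_j/r_j$. On every batch, $\langle\mathbf y_j\rangle=a_j$ and $\langle\mathbf y_j^2\rangle\le1$. Neurons with $r_j=0$ output zero.

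### A.1 Rescaling and the lower bound

**Proof of Lemma 1.1.** The inequality is AM–GM. For $t>0$, multiplying $(\gamma_j,\alpha_j)$ by $t$ and dividing $\mathbf w_j$ by $t$ preserves the output. We balance the neurons of positive mass in this way and delete the others. ∎

For completeness, we verify the full-batch value. Cauchy–Schwarz gives $1=\frac1n\sum_if([n])_{i,k(i)}\le\sum_jm_j/\sqrt K$. Equality holds for the $K$ neurons whose BN outputs are the class indicators, with output weights $\mathbf e_k$.

**Proof of Lemma 2.1.** Use $y_+=(y+|y|)/2$ and $|a|\le\langle|\mathbf y|\rangle\le\langle\mathbf y^2\rangle^{1/2}\le1$. The last two inequalities are both equalities exactly when $|\mathbf y|=\mathbf 1$. ∎

**Proof of Theorem 2.1.** Let $q_j(k)$ be the average of $(\mathbf y_j)_+$ on $B_k$. By Lemma 2.1, if $a_j\le0$, then $\mathbf q_j\in[0,\frac12]^K$. If $a_j\ge0$, then $\mathbf q_j\in a_j\mathbf 1+(1-a_j)[0,\frac12]^K$. In both cases $\mathbf q_j\in\mathcal Q$. Since

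$$
\mathbf F=\sum_jr_j\mathbf q_j\mathbf w_j^T,
\tag{7}
$$

we obtain $\rho(\mathbf F)\le\sum_jm_j$. If $b\le n/K$, choose $B_k$ inside class $k$. Feasibility then gives $\mathbf F=\mathbf G$.

Finally, $\mathbf C\mathbf 1=\mathbf 0$, and $\|\mathbf C\mathbf q\|\le\|\mathbf q-\frac14\mathbf 1\|\le\sqrt K/4$ on the cube. Hence $\pm4\mathbf C/\sqrt K$ are feasible in (3). ∎

### A.2 Proofs for deep ReLU networks

We first show that one hidden layer can identify both the sample and its batch. A related genericity argument for batch-normalized features appears in [15, Appendix C.3].

**Lemma A.1.** *Let $L\ge3$ and $b\ge3$. The first $L-2$ layers can be chosen so that every real function of the pair $(i,B)$, $i\in B$, is a linear combination of the activations in layer $L-2$.*

**Proof.** Consider a neuron whose input is the indicator of one sample, with $(\gamma,\alpha)=((b-1)^{-1/2},0)$. Its activation is that same indicator on every batch. Since $\mathbf X$ has rank $n$, we can pass all $n$ indicators through the first $L-3$ layers. Layer $L-2$ can therefore receive any $\mathbf z\in\mathbb R^n$.

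We claim that some $\mathbf z$ makes all the values $\hat z_i(B)$ distinct. These values are analytic functions on the connected open set $\{z_1<\dots<z_n\}$, so it suffices to show that no two of the functions coincide. This is clear for two samples in the same batch. For different batches, it suffices to show that $\hat z_i(B)$ depends on every $z_l$ with $l\in B$. Writing $\sigma$ for the batch standard deviation, we have

$$
\frac{\partial\hat z_i}{\partial z_l}=\frac1\sigma\left(\mathbf 1[i=l]-\frac{1+\hat z_i\hat z_l}{b}\right).
$$

For $l=i$, this vanishes only when all other entries of the batch are equal, which is excluded. For $l\ne i$, vanishing on an open set would make the polynomial $(z_i-\langle\mathbf z\rangle)(z_l-\langle\mathbf z\rangle)+\sigma^2$ identically zero. However, it is positive at the indicator of a third sample in $B$. This proves the claim.

Order the distinct values as $x_1<\dots<x_N$, and let $x_0=x_1-1$. The activations $(\hat z-x_t)_+$, $0\le t<N$, evaluated at these values form an invertible triangular matrix. ∎

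**Lemma A.2.** *Let $L\ge3$, $b\ge3$ and $T\subseteq[n]$, and let $1\le\ell\le b/2$ be an integer. Set $u=\sqrt{\ell(b-\ell)}/b$. There is a finite family of scalar-output neurons of total mass one whose combined output is $u\mathbf 1[i\in T]$ on every batch.*

**Proof.** For each batch $B$, we define a random input $\mathbf z(B)$. Let $N=|B\cap T|$. If $N=0$, set $\mathbf z(B)=\mathbf 0$. Otherwise, take the indicator of a uniformly random subset of $B\cap T$ of size $N'=\min(N,b-\ell)$. Then $(\hat z_i)_+=0$ for $i\notin T$, while for $i\in T$,

$$
\mathbb E(\hat z_i)_+=\frac{\sqrt{N'(b-N')}}{N}\ge u.
$$

Indeed, this expectation is at least $\sqrt{\ell/(b-\ell)}$ when $N\le b-\ell$, and it equals $ub/N$ otherwise. Replace $\mathbf z(B)$ by zero with the probability that makes the expectation exactly $u$.

Make these choices independently over the finitely many batches. By Lemma A.1, each joint outcome is a realizable input to a neuron. Give this neuron $(\gamma,\alpha)=(1,0)$ and output weight equal to the probability of the outcome. ∎

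**Proof of Theorem 3.1.** Take an optimal decomposition

$$
\mathbf G=\mathbf 1\mathbf v_0^T+\sum_S\tfrac12\mathbf 1_S\mathbf v_S^T.
\tag{8}
$$

A neuron with $(\gamma,\alpha)=(0,1)$ realizes the first term. For each $S$, apply Lemma A.2 with $T=\{i:k(i)\in S\}$ and $\ell=\lfloor b/2\rfloor$, and multiply the output weights by $\mathbf v_S/(2u)$. The resulting network is feasible and has mass at most $\rho(\mathbf G)/(2u)$. Here $2u=1$ for even $b$ and $2u=\sqrt{1-b^{-2}}$ for odd $b$. Lemma 1.1 and Theorem 2.1 finish the proof. ∎

**Proof of Theorem 3.2.** Define

$$
\omega=\frac{K-s}{s(K-1)},
\qquad
\boldsymbol\Lambda=\mathbf I-\frac{1-\omega}{K}\mathbf 1\mathbf 1^T,
\qquad
M=\max_{\mathbf q\in\mathcal Q}\|\boldsymbol\Lambda\mathbf q\|.
$$

We keep this notation for the rest of the Appendix. The eigenvalues of $\boldsymbol\Lambda$ are $1$ and $\omega$. We have $\omega=1/(K+1)$ for odd $K$ and $\omega=1/(K-1)$ for even $K$, so $0<\omega\le1/5$.

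Since $\|\boldsymbol\Lambda\mathbf q\|^2$ is strictly convex, all its maximizers are vertices of $\mathcal Q$. For $|S|=t$,

$$
\|\boldsymbol\Lambda\mathbf 1_S\|^2=t-\frac{1-\omega^2}{K}t^2.
$$

This parabola peaks at $\frac K2+\frac1{2(K+2)}$ for odd $K$ and at $\frac K2+\frac1{2(K-2)}$ for even $K$. In both cases its unique integer maximizer is $s$. At $t=s$, the norm of $\frac12\boldsymbol\Lambda\mathbf 1_S$ is $\sqrt K/4$ for odd $K$ and $\sqrt{K(1+\omega^2)}/4$ for even $K$. Both exceed $\|\boldsymbol\Lambda\mathbf 1\|=\omega\sqrt K$. Thus these are the values of $M$, the maximizers are exactly the points $\frac12\mathbf 1_S$ with $|S|=s$, and

$$
\frac{\sqrt K}{4}\le M\le\frac{\sqrt K}{2},
\qquad
\|\boldsymbol\Lambda\mathbf 1\|\le\frac45M.
\tag{9}
$$

By (3), $\rho(\mathbf I)\ge\operatorname{tr}\boldsymbol\Lambda/M=(K-1+\omega)/M=c_K\sqrt K$.

For $|S|=s$, we have $\boldsymbol\Lambda\mathbf 1_S=\mathbf 1_S-\frac{s-1}{K-1}\mathbf 1$. If $S$ is uniform among these sets, then $\Pr(l\in S\mid k\in S)=\frac{s-1}{K-1}$ for $l\ne k$. Hence $\mathbb E[\mathbf 1_S(\boldsymbol\Lambda\mathbf 1_S)^T]$ is a positive multiple of $\mathbf I$. This gives a decomposition (8) of $\mathbf I$ with $\mathbf v_0=\mathbf 0$ and each $\mathbf v_S$ a positive multiple of $\boldsymbol\Lambda\mathbf 1_S$. Taking its inner product with $\boldsymbol\Lambda$ yields $\operatorname{tr}\boldsymbol\Lambda=M\sum_S\|\mathbf v_S\|$, so the lower bound is attained. ∎

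**Proof of Theorem 3.3.** Apply Theorem 3.1 to a minimizer on the right side of (5). The resulting network has that objective value under every sampler.

Conversely, fix any network and any sampler of single-class batches. Draw $B_k$ from the sampler conditioned on class $k$, and form $\mathbf F$ as in Theorem 2.1, with rows $\mathbf f_k$. By Jensen's inequality within each batch and by Theorem 2.1, the objective is at least

$$
\mathbb E\Big[\frac1K\sum_k\mathcal L(\mathbf f_k,k)+\beta\rho(\mathbf F)\Big].
$$

This is at least the right side of (5). ∎

**Proof of Corollary 3.1.** Note that $\varphi(4\beta)=\min_t\{\frac12(1-t)^2+4\beta\sqrt K|t|\}$. The upper bound follows from $\mathbf G=t\mathbf I$ and $c_K\le4$.

For the lower bound, write $\operatorname{tr}(\mathbf C\mathbf G)=t(K-1)$. Cauchy–Schwarz gives $\|\mathbf G-\mathbf I\|_F^2\ge(K-1)(1-t)^2$, and (4) gives $\rho(\mathbf G)\ge4|t|(K-1)/\sqrt K$. Substitute both into (5). ∎

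### A.3 Proofs for two-layer ReLU networks

We use Bernstein's inequality [6] in the following form. If $b$ independent centered variables have variances at most $v$ and absolute values at most $D$, then their average has absolute value at least $t$ with probability at most $2\exp(-bt^2/(2v+2Dt/3))$.

**Lemma A.3.** *For all sufficiently large $b$ and every $T\subseteq[n]$, there is a scalar-output two-layer network of mass $2+O(b^{-1/3})$ that outputs $\mathbf 1[i\in T]$ on every batch.*

**Proof.** Set $p=b^{-2/3}$.

*Step 1: The main neurons.* Choose $z_1,\dots,z_n$ independently. For $i\in T$, let $z_i=\pm1$ with equal probability. For $i\notin T$, let

$$
z_i=
\begin{cases}
\sqrt{p/(1-p)}&\text{with probability }1-p,\\
-\sqrt{(1-p)/p}&\text{with probability }p.
\end{cases}
$$

Each variable has mean zero, variance one and absolute value at most $p^{-1/2}$. Every outcome $\mathbf z$ lies in the range of $\mathbf X$. For each outcome, include a neuron with input $\mathbf z$, parameters $(\gamma,\alpha)=(1,0)$, and output weight equal to its probability.

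These neurons have total mass one and output $\mathbb E(\hat z_i)_+$. By symmetry, this output depends only on $t=\mathbf 1[i\in T]$ and $N=|B\cap T|$. Denote it by $g_t(N)$, where $t\le N\le b-1+t$.

*Step 2: The error is small and nearly polynomial.* We claim that there are polynomials $Q_0,Q_1$ of degree at most $79$ such that, uniformly in $N$,

$$
g_t(N)=\frac t2+O(b^{-1/3}),
\qquad
g_t(N)=Q_t(N/b)+O(b^{-4}).
\tag{10}
$$

Let $U=\langle\mathbf z\rangle$ and $V=\langle\mathbf z^2\rangle-U^2-1$. Since $\mathbb Ez_i^4\le1/p$, Bernstein's inequality shows that

$$
|U|<\sqrt p,\qquad|\langle\mathbf z^2\rangle-1|<b^{-1/10}
$$

hold outside an event of probability at most $4\exp(-b^{2/15}/3)$. All random quantities below are bounded by a fixed power of $b$, so this event contributes $O(b^{-4})$ to their expectations. On its complement, $|V|\le2b^{-1/10}$ and $z_i-U$ has the sign of $z_i$. Therefore,

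$$
(\hat z_i)_+=\mathbf 1[z_i>0]\,(z_i-U)(1+V)^{-1/2}.
\tag{11}
$$

Positive values of $z_i$ are at most one, so (11) equals $(z_i)_+(1-V/2)+O(|U|+V^2)$. We have $\mathbb E|U|\le b^{-1/2}$, and $\mathbb E[V\mid z_i]=O(1/b)$ when $z_i>0$. Also,

$$
\mathbb EV^2\le\frac2{bp}+2\,\mathbb EU^4\le\frac2{bp}+\frac6{b^2}+\frac2{pb^3}=O(b^{-1/3}).
$$

Finally, $\mathbb E(z_i)_+$ equals $1/2$ for $t=1$ and is at most $b^{-1/3}$ for $t=0$. This proves the first estimate in (10).

For the second, replace $(1+V)^{-1/2}$ in (11) by its Taylor polynomial of degree $39$, at an error of $O(b^{-4})$. Given $z_i$, the result is a polynomial of degree at most $79$ in the sums of $z_l$ and $z_l^2$ over $l\in B\setminus\{i\}$. The joint cumulants of these sums are affine in $N$. Their joint moments of order at most $79$ are therefore polynomials in $N$ of degree at most $79$. This proves (10).

By (10), $Q_t-t/2$ is $O(b^{-1/3})$ at all admissible points $N/b$. For large $b$, we can choose $80$ such points with mutual distances at least $1/100$. Lagrange interpolation at these points gives

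$$
\sup_{[0,1]}\left(|Q_t'|+|Q_t''|\right)=O(b^{-1/3}).
\tag{12}
$$

*Step 3: Batches with $N=0$ or $N=b$.* Let $\Delta=g_1(b)-g_0(0)=\frac12+O(b^{-1/3})$. Subtract $g_0(0)$ using a constant neuron, and divide all output weights by $\Delta$. The mass is now $2+O(b^{-1/3})$, and the output is exact when $N\in\{0,b\}$. It remains to add

$$
e_1(N)=\frac{g_1(b)-g_1(N)}\Delta\quad\text{on }T,
\qquad
e_0(N)=\frac{g_0(0)-g_0(N)}\Delta\quad\text{off }T.
$$

*Step 4: Exact correction.* We use neurons with input $\mathbf 1_T$. Its standardized value is $x=\sqrt{(b-N)/N}$ on $T$ and $x=-\sqrt{N/(b-N)}$ off $T$. We call these finitely many values nodes. A nonzero node determines $(t,N)$, and the required correction at the node $0$ is zero. A neuron with output $c(\pm x-\tau)_+$ has mass $|c|\sqrt{1+\tau^2}$. Define

$$
\psi(x)=\frac1\Delta
\begin{cases}
Q_1(1)-Q_1\big(1/(1+x^2)\big)&\text{if }x\ge0,\\
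Q_0(0)-Q_0\big(x^2/(1+x^2)\big)&\text{if }x\le0.
\end{cases}
$$

By (10), $\psi$ matches the required correction at every node up to $O(b^{-4})$. Moreover, $\psi(0)=\psi'(0)=0$, and (12) gives $|\psi''(x)|=O(b^{-1/3}(1+x^2)^{-2})$ for $x\ne0$. Hence

$$
\psi(x)=\int_0^\infty\left[\psi''(\tau)(x-\tau)_++\psi''(-\tau)(-x-\tau)_+\right]d\tau
$$

represents $\psi$ with total mass $O(b^{-1/3})$.

To make this representation finite, discard thresholds beyond the last node. Between consecutive nodes, replace the positive and negative parts of each weight measure by point masses at their barycenters. The values at the nodes do not change, because the activations there are affine in $\tau$ on each such interval. The mass does not increase, because $\sqrt{1+\tau^2}$ is convex.

The remaining error is $O(b^{-4})$ at each node and zero at the origin. There are fewer than $2b$ nodes, and each satisfies $1+x^2\le b$. On either side of the origin, the squares of consecutive nodes differ by at least $1/b$, so the gaps are at least $b^{-3/2}/2$. The piecewise linear interpolant of the error thus has slopes $O(b^{-5/2})$. It is realized by $O(b)$ neurons of total mass $O(b\cdot b^{-5/2}\cdot\sqrt b)=O(1/b)$. Adding them makes the output exact. ∎

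**Proof of Theorem 4.1.** Realize each term $\frac12\mathbf 1_S\mathbf v_S^T$ of (8) using Lemma A.3, and realize the first term by a constant neuron. Then apply Lemma 1.1. The lower bound is Theorem 2.1. ∎

**Proof of the error bound in Remark 5.1.** Use the decomposition from Theorem 3.2. The proof of the first estimate in (10) applies to $B=[n]$ with the same $p$, since $n\ge b$ and the exceptional probability is at most $4\exp(-n^{2/15}/3)$. The correction neurons have mass $O(b^{-1/3})$ and receive $|x|\le2$, because $|T|/n=s/K\in[\frac12,\frac35]$.

Each subnetwork therefore outputs $(1+\xi)\mathbf 1[i\in T]+\xi'$, where $\xi,\xi'=O(b^{-1/3})$. By symmetry, these two numbers do not depend on $S$. Multiplying (8) on the left by $\mathbf 1^T$ gives $\frac12\sum_S\mathbf v_S=\mathbf 1/s$. The total output is thus $(1+\xi)\mathbf e_{k(i)}+\xi'\mathbf 1/s$, whose squared error is $O(b^{-2/3})$. ∎

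### A.4 Proofs for Neural Collapse

**Proof of Theorem 5.1.** For any choice of single-class batches, (7) gives

$$
\operatorname{tr}\boldsymbol\Lambda=\sum_jr_j\mathbf w_j^T\boldsymbol\Lambda\mathbf q_j\le M\sum_jm_j\le M\mathcal R=\operatorname{tr}\boldsymbol\Lambda.
$$

Equality holds throughout. Thus $r_j=\|\mathbf w_j\|$, and every nonzero neuron has $\mathbf q_j=\frac12\mathbf 1_{S_j}$ with $|S_j|=s$ and $\mathbf w_j=r_j\boldsymbol\Lambda\mathbf q_j/M$. Since $\boldsymbol\Lambda$ is invertible, $S_j$ does not depend on the chosen batches.

Both $0$ and $1/2$ lie in $[(a_j)_+,(1+a_j)/2]$, so $a_j=0$. For $k\in S_j$, Lemma 2.1 shows that $\mathbf y_j$ has entries $\pm1$ on $B_k$. Exactly half are positive because their mean is zero. For $k\notin S_j$, the activation is nonnegative with mean zero, so it vanishes. Consequently,

$$
V_W=\frac{s}{4K}\sum_jr_j^2,
\qquad
V_B=\frac{s}{4K}\Big(1-\frac sK\Big)\sum_jr_j^2.
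$$

Let $\mathbf H$ have the class means as its rows. Its columns are $r_j\mathbf q_j$, so (7) becomes $\mathbf H\mathbf H^T\boldsymbol\Lambda=M\mathbf I$. Therefore $\mathbf C\mathbf H\mathbf H^T\mathbf C=M\mathbf C$, which is the Gram matrix of a simplex ETF. ∎

**Proof of Proposition 5.1.** On $B_k$, set

$$
x_{jk}=q_j(k)-(a_j)_+=\min\left\{\langle(\mathbf y_j)_+\rangle,\langle(-\mathbf y_j)_+\rangle\right\}.
$$

If a fraction $\nu$ of the entries of $\mathbf y_j$ is negative, then $x_{jk}\le\sqrt\nu$ by Cauchy–Schwarz. The activation vanishes at those entries, so the variance of $(\mathbf y_j)_+$ is at least $\nu q_j(k)^2\ge x_{jk}^4$.

Let $Z=\frac1K\sum_{j,k}r_j^2x_{jk}^2$. Then $V_B\le Z$, and Cauchy–Schwarz gives $V_W\ge Z^2/\sum_jr_j^2$. Feasibility implies $V_B>0$. By (7),

$$
K-1=\sum_jr_j\mathbf w_j^T\mathbf C\mathbf q_j\le\Big(KZ\sum_j\|\mathbf w_j\|^2\Big)^{1/2}.
$$

Combining these bounds,

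$$
\frac{V_W}{V_B}\ge\frac Z{\sum_jr_j^2}
\ge\frac{(K-1)^2}{K\sum_jr_j^2\sum_j\|\mathbf w_j\|^2}
\ge\frac{(K-1)^2}{K\mathcal R^2}.
$$

For the converse, apply Lemma A.2 with the given $\ell$ to the decomposition in Theorem 3.2, and balance the neurons. With $\nu=\ell/b$, this gives $\kappa=c_K/(2\sqrt{\nu(1-\nu)})$. On a single-class batch, each normalized activation either vanishes or has mean $\sqrt{\nu(1-\nu)}$ and variance $\nu^2$. The second case occurs for exactly $s$ classes. Hence

$$
\kappa^2\frac{V_W}{V_B}=\frac{c_K^2}{4(1-\nu)^2}\cdot\frac K{K-s}\le16\cdot\frac52=40.\qquad∎
$$

**Proof of Corollary 5.1.** If $b\le n/K$, then Proposition 5.1 gives $V_W>0$. If $b>n/K$, no batch consists of one class. The standardized indicator $x$ of class $k$ is then at least $\tau=(b-1)^{-1/2}$ on that class and nonpositive elsewhere. The two neurons $\tau^{-1}[x_+-(x-\tau)_+]$ recover the indicator exactly, and their activations are constant within each class. For $L>2$, pass the sample indicators through the earlier layers as in Lemma A.1. ∎

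**Proof of Theorem 5.2.** Fix $\varepsilon=10^{-9}$ and assume $b\ge1/\varepsilon$. Let $R=\sum_jm_j$. Then

$$
\rho(\mathbf I)\le R\le\mathcal R\le(1+\varepsilon)\rho(\mathbf I)\le5\sqrt K.
$$

We write $\mathbb E_{j,k}$ and $\Pr_{j,k}$ when neuron $j$ is chosen with probability $m_j/R$ and class $k$ is chosen uniformly. For $m_j>0$, let $\mathbf v_j=\mathbf w_j/\|\mathbf w_j\|$ and $u_{jk}=\sqrt K(\boldsymbol\Lambda\mathbf v_j)_k$. Then $\mathbb E_ku_{jk}^2\le1$.

*Step 1: Near-optimality on slightly mixed batches.* Form a random batch $B_k$ as follows. Draw $\lceil\varepsilon b\rceil$ samples uniformly without replacement from the dataset. Fill the batch uniformly from the remaining samples of class $k$. Let

$$
A_{jk}=\mathbb E_{B_k}\langle|\mathbf y_j|\rangle,
\qquad
q_j(k)=\frac{a_j+A_{jk}}2.
$$

As before, $\mathbf q_j\in\mathcal Q$. The rows of $\boldsymbol\Pi=\sum_jm_j\mathbf q_j\mathbf v_j^T$ are the expected class proportions of these batches. Thus $\operatorname{tr}(\boldsymbol\Lambda\boldsymbol\Pi)\ge\operatorname{tr}\boldsymbol\Lambda-2\varepsilon K$.

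Define $\eta_j=1-\mathbf v_j^T\boldsymbol\Lambda\mathbf q_j/M\ge0$. Since $MR\le(1+\varepsilon)\operatorname{tr}\boldsymbol\Lambda$ and $\operatorname{tr}\boldsymbol\Lambda\ge0.8K$, we have $\mathbb E_j\eta_j\le4\varepsilon$.

Compare $\mathbf q_j$ with the vector $q_j^*(k)=(a_j)_++\frac12(1-|a_j|)\mathbf 1[u_{jk}>0]$. By (9) and Lemma 2.1,

$$
\mathbf v_j^T\boldsymbol\Lambda\mathbf q_j^*\le M\Big(1-\frac{|a_j|}5\Big),
\qquad
\mathbf v_j^T\boldsymbol\Lambda(\mathbf q_j^*-\mathbf q_j)\ge\frac{\sqrt K}2\,\mathbb E_k\big[(u_{jk})_+(1-A_{jk})\big].
$$

Using $M\le\sqrt K/2$ and averaging over $j$ gives

$$
\frac15\mathbb E_j|a_j|+\mathbb E_{j,k}\big[(u_{jk})_+(1-A_{jk})\big]\le4\varepsilon.
\tag{13}
$$

Also, $\|\mathbf v_j-\boldsymbol\Lambda\mathbf q_j/M\|^2\le2\eta_j$. Every entry of $\boldsymbol\Lambda^2\mathbf q_j$ is at most one, and $\sqrt K/M\le4$. Applying the contraction $\boldsymbol\Lambda$ therefore yields

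$$
\mathbb E_{j,k}(u_{jk}-4)_+^2\le8\varepsilon.
\tag{14}
$$

*Step 2: Many neurons are active in evaluation mode.* Let $\mathbf y_j^{\rm ev}$ be the normalized BN output on $[n]$. Let $\mu_{jk}$ and $\sigma_{jk}^2$ be the mean and variance of $(\mathbf y_j^{\rm ev})_+$ on class $k$. Then $\mathbb E_k(\mu_{jk}^2+\sigma_{jk}^2)\le1$.

By the error assumption, the matrix $\mathbf F^{\rm ev}$ of class-averaged outputs satisfies $\|\mathbf F^{\rm ev}-\mathbf I\|_F\le\sqrt K/2$. Since $\|\boldsymbol\Lambda\|_F\le\sqrt K$,

$$
\mathbb E_{j,k}[u_{jk}\mu_{jk}]
=\frac{\operatorname{tr}(\boldsymbol\Lambda\mathbf F^{\rm ev})}{R\sqrt K}
\ge\frac{0.8K-0.5K}{5K}=0.06.
$$

Set $\tilde u_{jk}=\min\{(u_{jk})_+,4\}$ and $h=0.02$. By (14) and Cauchy–Schwarz, $\mathbb E_{j,k}[\tilde u_{jk}\mu_{jk}]\ge0.04$. Pairs with $\mu_{jk}<h$ contribute at most $0.02$. Applying Cauchy–Schwarz to the other pairs and using $\tilde u_{jk}^2\le4\tilde u_{jk}$, we obtain

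$$
\mathbb E_{j,k}\big[\tilde u_{jk}\mathbf 1[\mu_{jk}\ge h]\big]\ge10^{-4}.
\tag{15}
$$

*Step 3: An active neuron that is collapsed performs poorly on $B_k$.* We claim that, for a sufficiently small absolute constant $\delta>0$ and all sufficiently large $b$,

$$
\mu_{jk}\ge h,\quad|a_j|\le h/4,\quad\sigma_{jk}\le\delta
\quad\Longrightarrow\quad A_{jk}\le\tfrac12.
\tag{16}
$$

Assume the three hypotheses, and take $\delta\le\min\{h^2/16,\varepsilon/10\}$. Call a sample of class $k$ *close* if its value of $y_j^{\rm ev}$ is within $\sqrt\delta$ of $\mu_{jk}$. An activation within this distance of $\mu_{jk}$ is positive and hence equals $y_j^{\rm ev}$. By Chebyshev's inequality, all but a fraction $\delta$ of the class is close. By Markov's inequality, close samples make up at least a fraction $1-3\varepsilon$ of $B_k$ with probability at least $0.9$.

Call a sample *low* if $y_j^{\rm ev}<h/2$. Over the dataset, $\mathbf y_j^{\rm ev}$ has mean at most $h/4$ and variance at most one. By Cantelli's inequality, at least a fraction $h^2/17$ of the dataset is low. For large $b$, Chebyshev's inequality for the hypergeometric distribution shows that $B_k$ contains at least $h^2\varepsilon b/34$ low samples with probability at least $0.9$.

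Suppose both events occur. Close and low values differ by at least $h/4$. The variance of $\mathbf y_j^{\rm ev}$ on $B_k$ is therefore at least

$$
v_0=(1-3\varepsilon)\cdot\frac{h^2\varepsilon}{34}\cdot\frac{h^2}{16}.
$$

Let $\boldsymbol\zeta$ be the standardization of $\mathbf y_j^{\rm ev}$ on $B_k$. Its values on close samples differ by at most $2\sqrt{\delta/v_0}$. The other samples contribute at most $\sqrt{3\varepsilon}$ to $\langle|\boldsymbol\zeta|\rangle$, by Cauchy–Schwarz. Since $\langle\boldsymbol\zeta\rangle=0$, the signed contribution of the close samples also has absolute value at most $\sqrt{3\varepsilon}$. Hence, for sufficiently small $\delta$,

$$
\langle|\boldsymbol\zeta|\rangle\le2\sqrt{3\varepsilon}+2\sqrt{\delta/v_0}\le0.2.
$$

Because the network has two layers, $\mathbf y_j^{\rm ev}$ is a nonconstant affine function of the same sample-wise input that BN receives on $B_k$. On this batch, we therefore have $\mathbf y_j=a_j\mathbf 1+(|\gamma_j|/r_j)\boldsymbol\zeta$. Thus $\langle|\mathbf y_j|\rangle\le h/4+0.2$ with probability at least $0.8$, and $\langle|\mathbf y_j|\rangle\le1$ always. This proves (16).

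*Step 4: Conclusion.* By (13), (15) and (16),

$$
\begin{aligned}
10^{-4}
&\le4\Pr\nolimits_j(|a_j|>h/4)+2\,\mathbb E_{j,k}\big[(u_{jk})_+(1-A_{jk})\big]+4\Pr\nolimits_{j,k}(\sigma_{jk}>\delta)\\
&\le16008\,\varepsilon+4\Pr\nolimits_{j,k}(\sigma_{jk}>\delta).
\end{aligned}
$$

Consequently, $\mathbb E_{j,k}\sigma_{jk}^2\ge c'$, where $c'=10^{-5}\delta^2$. Since $\mathbb E_k\sigma_{jk}^2\le1$, Cauchy–Schwarz gives

$$
c'R\le\sum_jr_j\|\mathbf w_j\|\,\mathbb E_k\sigma_{jk}^2\le\sqrt{2\mathcal R\,V_W^{\rm ev}}.
$$

Finally, $V_B^{\rm ev}\le\sum_jr_j^2\le2\mathcal R\le3R$. Therefore $V_W^{\rm ev}\ge(c'/3)^2\,V_B^{\rm ev}$. ∎
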